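\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\kx}{\kappa_x}
\newcommand{\kxy}{\kappa_{xy}}
\newcommand{\seq}[1]{\|#1\|_{\ell^2}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\bf The Four-Thirds Law of Primal-Dual Splitting\\ without Extra Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{SKR} proved that APDA, a corrected Chambolle-Pock method, has iteration complexity $\cO(\max\{\kx^{1/2}\kxy,\kxy^2\}\log\frac1\varepsilon)$, where $\kx$ and $\kxy$ are the condition numbers of the primal term and of the coupling matrix. Their proof works for an arbitrary monotone dual operator. We ask whether the term $\kxy^2$ is real, and find that its correct value is $\kx^{1/3}\kxy^{4/3}$. APDA attains this order with or without its correction. Conversely, no stationary splitting does better if it stores one primal and one dual vector and uses one dual resolvent and $\cO(1)$ matrix products per iteration, however many local steps it takes. More generally, we determine the optimal order of such methods as a function of how much the dual operator can rotate. The extra term disappears for subdifferentials. Finally, we show that storing one more dual vector removes it for all monotone operators, which is optimal for stationary splittings with any amount of memory.
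\end{abstract}

\section{Introduction}

Primal-dual splitting methods solve a coupled problem while accessing its primal part, its dual part and the coupling matrix separately. The classical ones store just a primal and a dual vector \citep{CP,BC,Condat,Vu,PAPC}. In federated learning these vectors are the local models and the control variates, work on the primal part is local training, and a matrix product is a communication.

\subsection{Is the second term real?}

\citet{SKR} used this correspondence to recover the communication acceleration of ProxSkip \citep{ProxSkip}. For the problem $\min_x G(x)+F(Kx)$, with $G$ smooth and strongly convex and $F$ convex, their method APDA needs
\begin{equation}\label{eq:old}
\cO\left(\max\left\{\kx^{1/2}\kxy,\ \kxy^2\right\}\log\frac1\varepsilon\right)
\end{equation}
iterations. The first term matches known lower bounds \citep{Scaman,Salim}. The second dominates when $K$ is badly conditioned, and it is the reason for adding accelerated gossip in the decentralized case.

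The proof of \eqref{eq:old} never uses function values. It needs only strong monotonicity and cocoercivity of $\nabla G$ and monotonicity of $\partial F^\star$. This suggests the following question.
\begin{quote}
\emph{On the class of problems which this proof covers, does the second term come from the analysis, from the method, or from the problem?}
\end{quote}
The exponent $2$ turns out to come from the analysis. A smaller term, with exponent $4/3$, is real. It is the price of storing only two vectors.

\subsection{Problem formulation}

We look for $(x^\star,y^\star)\in\R^{d_x}\times\R^{d_y}$ such that
\begin{equation}\label{eq:main}
0=A(x^\star)+K^\top y^\star,\qquad 0\in B(y^\star)-Kx^\star .
\end{equation}
The composite problem above corresponds to $A=\nabla G$ and $B=\partial F^\star$. Other operators $B$ arise in games. For example, consider $\min_u\max_v G_1(u)-G_2(v)+\Phi(K_1u,K_2v)$ with $\Phi$ differentiable and convex-concave. Here $A=(\nabla G_1,\nabla G_2)$, and $B$ is the inverse of $(\nabla_1\Phi,-\nabla_2\Phi)$.

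\begin{assumption}\label{as:A}
The map $A$ is $\mu_x$-strongly monotone and $1/L_x$-cocoercive, with $0<\mu_x\le L_x$:
\[
\la A(x)-A(x'),x-x'\ra\ge\max\left\{\mu_x\|x-x'\|^2,\ \tfrac1{L_x}\|A(x)-A(x')\|^2\right\}\qquad\forall x,x'.
\]
\end{assumption}

\begin{assumption}\label{as:K}
There are constants $0<\mu_{xy}\le L_{xy}$ with $\mu_{xy}\|y\|\le\|K^\top y\|\le L_{xy}\|y\|$ for all $y$.
\end{assumption}

\begin{assumption}\label{as:B}
The operator $B$ is maximally monotone and $\gamma$-sectorial for some $\gamma\in[1,\infty]$. For finite $\gamma$ this means that all $h\in B(y)$, $h'\in B(y')$, $h''\in B(y'')$ satisfy
\begin{equation}\label{eq:sector}
\la h-h'',y'-y''\ra\le\gamma\left(\la h-h'',y-y''\ra+\la h'-h'',y'-y''\ra\right).
\end{equation}
For $\gamma=\infty$ nothing beyond maximal monotonicity is required.
\end{assumption}

We write $\kx\eqdef L_x/\mu_x$ and $\kxy\eqdef L_{xy}/\mu_{xy}$. The class of all problems, in all dimensions, which satisfy these assumptions with given constants is denoted by $\cP_\gamma$. Each has a unique solution, because $y\mapsto-KA^{-1}(-K^\top y)$ is Lipschitz and strongly monotone.

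Condition \eqref{eq:sector} is a variant of angle-boundedness \citep{BB}. Two examples matter below.
\begin{itemize}
\item Subdifferentials are $1$-sectorial. For $B=\partial f$, translate and tilt $f$ so that $y''=h''=0$ and $f\ge f(0)=0$. Then $\la h,y'-y\ra\le f(y')-f(y)\le f(y')\le\la h',y'\ra$.
\item Multiplication by $b\in\mathbb C$ on $\mathbb C\cong\R^2$ is maximally monotone if $\re b\ge0$. It is $\gamma$-sectorial if $|b|\le2\gamma\re b$.
\end{itemize}

\subsection{APDA}

Let $J_{\eta B}\eqdef({\rm Id}+\eta B)^{-1}$. For problem \eqref{eq:main}, APDA reads
\begin{equation}\label{eq:APDA}
\begin{aligned}
x^{k+1}&=J_{\eta_xA}\left(x^k-\eta_xK^\top\bar y^k\right),\\
y^{k+1}&=J_{\eta_yB}\left(y^k+\eta_yKx^{k+1}-\eta_y\beta_yK\left(K^\top y^k+A(x^{k+1})\right)\right),\\
\bar y^{k+1}&=y^{k+1}+\theta(y^{k+1}-y^k).
\end{aligned}
\end{equation}
The correction with coefficient $\beta_y$ goes back to \citet{KGR}. Setting $\beta_y=0$ gives the method of \citet{CP}.

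\subsection{Related work}

It is known that full rank of $K$ can replace strong convexity of the dual term. See \citet{DuHu} for a gradient method, and \citet{Fercoq} and \citet{Dirren} for the unmodified Chambolle-Pock method. So linear convergence without the correction is not new, and our concern is its rate.

For convex problems, the order $\kx^{1/2}\kxy$ is attained by methods designed for that purpose. See \citet{Scaman} and \citet{KSR} for networks, \citet{Salim} for affine constraints, and \citet{LiGrigas} for direct spectral acceleration of bilinear saddle-point problems. \citet{CSR} combine Nesterov momentum with a nonsmooth term $F\circ K$. We do not claim this order as a new complexity of convex problems. We are not aware of an earlier sharp rate for a monotone dual operator under Assumptions~\ref{as:A} and~\ref{as:K}.

\citet{Ryu} introduced the study of splittings with minimal memory, which \citet{ABT} extended to compositions with linear maps. These works ask how much memory is needed for convergence. We ask how much is needed for the optimal rate. Bounding the rate of a stationary method through its characteristic polynomial is the approach of \citet{ASS}, who relate memory to speed in unconstrained minimization.

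\section{Summary of Contributions}

Our results are expressed through the quantity
\begin{equation}\label{eq:N}
N_\gamma\eqdef\max\left\{\kx^{1/2}\kxy,\ \min\left\{\gamma^{1/2}\kx^{1/4}\kxy,\ \kx^{1/3}\kxy^{4/3}\right\}\right\}.
\end{equation}
Table~\ref{tab} shows the two extreme cases $\gamma=1$ and $\gamma=\infty$.

\begin{table}[t]
\centering
\caption{Iteration complexity for \eqref{eq:main}, without constants and $\log\frac1\varepsilon$. Memory counts the primal $+$ dual vectors stored when resolvents are exact. The lower bounds concern the methods of Definition~\ref{def}; the first assumes $\cO(1)$ matrix products per iteration.}
\label{tab}
\small
\begin{tabular}{lccc}
\toprule
&Memory&$B=\partial F^\star$&$B$ monotone\\
\midrule
APDA \citep{SKR}&$1+1$&$\max\{\kx^{1/2}\kxy,\kxy^2\}$&$\max\{\kx^{1/2}\kxy,\kxy^2\}$\\
\midrule
APDA, Chambolle-Pock (Thm~\ref{thm:upper})&$1+1$&$\kx^{1/2}\kxy$&$\max\{\kx^{1/2}\kxy,\kx^{1/3}\kxy^{4/3}\}$\\
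Lower bound (Thm~\ref{thm:lower})&$1+1$&$\kx^{1/2}\kxy$&$\max\{\kx^{1/2}\kxy,\kx^{1/3}\kxy^{4/3}\}$\\
\midrule
Anchored APDA (Thm~\ref{thm:anchor})&$1+2$&$\kx^{1/2}\kxy$&$\kx^{1/2}\kxy$\\
Lower bound (Thm~\ref{thm:lower})&any&$\kx^{1/2}\kxy$&$\kx^{1/2}\kxy$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The true rate of APDA}
With suitable stepsizes, APDA solves every problem in $\cP_\gamma$ in $\cO(N_\gamma\log\frac1\varepsilon)$ iterations. This includes $\beta_y=0$, and it remains true when the primal resolvent is replaced by local steps. Since
\[
\kx^{1/3}\kxy^{4/3}=(\kx^{1/2}\kxy)^{2/3}(\kxy^2)^{1/3},
\]
the bound improves on \eqref{eq:old} whenever the second term of \eqref{eq:old} dominates.

\subsection{A matching lower bound for all splittings without extra memory}
Our main result is that $N_\gamma$ cannot be improved by any stationary splitting with the same memory, one dual resolvent and a bounded number of matrix products per iteration. Other corrections, extrapolations, relaxations and local solvers do not help. In the hard instances $A$ is the gradient of a quadratic. Thus, even for convex problems, an analysis of such a method which uses only the monotonicity of $\partial F^\star$ cannot prove more than $N_\infty$.

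\subsection{One more vector suffices}
Pulling the dual iterate towards its own running average gives the order $\kx^{1/2}\kxy$ for every maximally monotone $B$. Further memory does not improve this order.

\section{Where the Exponent $4/3$ Comes From}

This section is heuristic and is not used in the proofs. Take $\eta_x\eta_yL_{xy}^2\approx1$, let $a=\eta_x\mu_x$, and consider a direction in which $K$ has its smallest singular value.

If $B=0$ and the primal curvature is $L_x$, the dual error decays at a rate of about $1/(\kx\kxy^2a)$ per iteration. This favors small $a$.

Now let the curvature be $\mu_x$, and let $B$ turn the dual error by an angle $\omega\gg a$ per iteration. The implicit dual step damps this rotation at a rate of about $\omega^2$. The primal variable is too slow to follow it, and adds only $a/(\kxy^2\omega^2)$. For the worst $\omega$ the total is $\sqrt a/\kxy$. This favors large $a$.

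The two rates agree at $a=(\kx\kxy)^{-2/3}$, where both equal $\kx^{-1/3}\kxy^{-4/3}$. A $\gamma$-sectorial operator also dissipates at rate $\omega/\gamma$ while it rotates, which gives the middle term of \eqref{eq:N}.

\section{APDA with Inexact Resolvent (Algorithm~\ref{alg:1})}

We analyze the inexact version of APDA from \citet{SKR}, with $\theta=1$. We express inexactness by the relative error criterion of \citet{SS}. The exact resolvent $\hat x^k=J_{\eta_xA}(x^k-\eta_xK^\top\bar y^k)$ satisfies this criterion and recovers \eqref{eq:APDA}.

\begin{algorithm}[h]
\caption{APDA with Inexact Resolvent}\label{alg:1}
\begin{algorithmic}[1]
\State \textbf{Input}: $x^0$, $y^0$, $y^{-1}=y^0$; stepsizes $\eta_x,\eta_y>0$; $\beta_y\ge0$
\For{$k=0,1,\dots$}
\State $\bar y^k=2y^k-y^{k-1}$
\State Find $\hat x^k$ with $\|\hat x^k-x^k+\eta_x(A(\hat x^k)+K^\top\bar y^k)\|\le\frac12\|\hat x^k-x^k\|$
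\State $x^{k+1}=x^k-\eta_x(A(\hat x^k)+K^\top\bar y^k)$
\State $y^{k+1}=J_{\eta_yB}\left(y^k+\eta_yK\hat x^k-\eta_y\beta_yK(K^\top y^k+A(\hat x^k))\right)$
\EndFor
\end{algorithmic}
\end{algorithm}

Throughout, the parameters satisfy
\begin{equation}\label{eq:param}
0<\eta_x\le\frac1{\mu_x},\qquad\eta_y=\frac1{16L_{xy}^2\eta_x},\qquad0\le\beta_y\le\min\left\{\frac1{L_x},\frac1{2L_{xy}^2\eta_y}\right\}.
\end{equation}
We call $(x^k,y^k)$ an $\varepsilon$-solution, for $0<\varepsilon\le\frac12$, if $\frac1{\eta_x}\|x^k-x^\star\|^2+\frac1{\eta_y}\|y^k-y^\star\|^2$ is at most $\varepsilon$ times its initial value.

\subsection{APDA is faster than its known bound}

\begin{theorem}[Complexity of APDA]\label{thm:upper}
Let Assumptions~\ref{as:A}--\ref{as:B} hold. Set $\eta_x=N_\gamma/(L_x\kxy^2)$ and choose $\eta_y,\beta_y$ according to \eqref{eq:param}. Then Algorithm~\ref{alg:1} finds an $\varepsilon$-solution in
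\[
\cO\left(N_\gamma\log\frac1\varepsilon\right)
\]
iterations. Line 4 can be implemented with
\begin{itemize}
\item[(i)] $\cO(1+\eta_xL_x)$ evaluations of $A$ in general;
\item[(ii)] $\cO(\sqrt{1+\eta_xL_x})$ evaluations if $A=\nabla G$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:formal} in the appendix gives a bound for every $\eta_x$ allowed by \eqref{eq:param}.

\subsection{Application to convex and decentralized problems}

For $A=\nabla G$ and $B=\partial F^\star$ we have $N_1=\kx^{1/2}\kxy$. Omitting $\log\frac1\varepsilon$, the total number of gradients is $\cO(\kx^{1/2}\kxy+\kx^{3/4}\kxy^{1/2})$. The bound of \citet{SKR} is $\cO(\kx^{3/4}\kxy+\kx^{1/4}\kxy^2)$.

On a network with gossip matrix $W$, take $K=\sqrt W$ and $B=0$, with ${\rm range}\,W$ as the dual space. Then $\kxy^2=\chi\eqdef\lambda_{\max}(W)/\lambda^+_{\min}(W)$. In the variable $\sqrt Wy$, an iteration uses one product with $W$. Hence Algorithm~\ref{alg:1} needs the optimal $\cO(\sqrt{\kx\chi}\log\frac1\varepsilon)$ rounds without accelerated gossip, with $\cO(1+(\kx/\chi)^{1/4})$ local gradient steps per round.

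\section{Lower Bounds for Stationary Splittings}

\subsection{The class of methods}

\begin{definition}\label{def}
A \emph{stationary splitting} has a state consisting of a fixed number of primal vectors in $\R^{d_x}$ and dual vectors in $\R^{d_y}$. Each iteration computes the next state and a primal output by the same finite list of operations. The list may contain
\begin{itemize}
\item linear combinations, with fixed real coefficients, of vectors of the same kind;
\item any number of evaluations of $A$ and of resolvents $J_{\eta A}$ with fixed $\eta>0$;
\item at most $m$ products with $K$ or $K^\top$, where $m\ge1$;
\item one evaluation of $J_{\sigma B}$ with fixed $\sigma>0$.
\end{itemize}
The list may depend on $\mu_x,L_x,\mu_{xy},L_{xy}$ and $\gamma$. The splitting has \emph{no extra memory} if its state is one primal and one dual vector.

The splitting has \emph{rate} $\rho\in(0,1)$ on $\cP_\gamma$ if every problem in $\cP_\gamma$ has a state $\zeta^\star$ with the following property. From any initial state, the states $\zeta^k$ satisfy $\limsup_k\|\zeta^k-\zeta^\star\|^{1/k}\le\rho$, and the outputs converge to $x^\star$.
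\end{definition}

For any parameters, \eqref{eq:APDA} has no extra memory and $m\le3$: its state is $(x^k-\eta_xK^\top\bar y^k,\,y^k)$. Other examples are the methods of \citet{BC}, \citet{Condat}, \citet{Vu} and \citet{PAPC}, and their relaxed versions.

\subsection{APDA is optimal without extra memory}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let a stationary splitting have rate $\rho$ on $\cP_\gamma$, where $\gamma\in[1,\infty]$.
\begin{itemize}
\item[(i)] For any memory and any $m$,
\[
\frac1{1-\rho}\ge\frac12\kx^{1/2}\kxy .
\]
\item[(ii)] If the splitting has no extra memory, then for an absolute constant $c_0>0$,
\[
\frac1{1-\rho}\ge c_0\min\left\{\gamma^{1/2}\kx^{1/4}\,\frac{\kxy}m,\ \kx^{1/3}\left(\frac{\kxy}m\right)^{4/3}\right\}.
\]
\end{itemize}
\end{theorem}

For fixed $m\ge2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the best value of $1/(1-\rho)$ without extra memory is $\Theta(N_\gamma)$, uniformly in $\kx$, $\kxy$ and $\gamma$. Plain Chambolle-Pock attains it.

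The proof uses only problems with $d_x,d_y\le2$, and part (i) uses only convex ones. Varying stepsizes, restarts and adaptive coefficients fall outside Definition~\ref{def}, and we make no claim about them.

\section{Anchored APDA (Algorithm~\ref{alg:2})}

The obstruction is a slowly rotating dual error. Such a rotation is visible as a gap between $y^k$ and its running average $v^k$, so we penalize this gap. Exponentially averaged proximal centers were used by \citet{ZhangLuo} for nonconvex problems. The device can also be seen as a single-loop form of the dual regularization in Catalyst \citep{Catalyst}.

\begin{algorithm}[h]
\caption{Anchored APDA}\label{alg:2}
\begin{algorithmic}[1]
\State \textbf{Input}: as in Algorithm~\ref{alg:1}; $v^0=y^0$; anchor weight $\nu>0$
\For{$k=0,1,\dots$}
\State Compute $\bar y^k$, $\hat x^k$ and $x^{k+1}$ by lines 3--5 of Algorithm~\ref{alg:1}
\State $y^{k+1}=J_{\eta_yB}\left(y^k-\nu(y^k-v^k)+\eta_yK\hat x^k-\eta_y\beta_yK(K^\top y^k+A(\hat x^k))\right)$
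\State $v^{k+1}=v^k+\nu(y^k-v^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Complexity of Anchored APDA]\label{thm:anchor}
Let Assumptions~\ref{as:A} and~\ref{as:K} hold, and let $B$ be maximally monotone. Set $\nu=\eta_x\mu_x=1/(17\kx^{1/2}\kxy)$ and choose $\eta_y,\beta_y$ according to \eqref{eq:param}. Then Algorithm~\ref{alg:2} finds an $\varepsilon$-solution in
\[
\cO\left(\kx^{1/2}\kxy\log\frac1\varepsilon\right)
\]
iterations. The bounds (i) and (ii) of Theorem~\ref{thm:upper} on local work apply with this $\eta_x$.
\end{theorem}

Suppose that $\kxy\gg\kx^{1/2}$ and $m=\cO(1)$. Then a stationary splitting needs extra memory to reach the optimal order on $\cP_\infty$, and one dual vector is enough. We leave open whether extra primal vectors alone can achieve the same.

\clearpage
\part*{Appendix}
\appendix

\section{Analysis of APDA and Anchored APDA (Algorithms~\ref{alg:1} and~\ref{alg:2})}

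We treat both methods together by allowing $0\le\nu\le\frac1{17}$. When $\nu=0$ the anchor has no effect, and we set $v^k\equiv y^\star$. The symbol $\lesssim$ hides absolute constants only.

\subsection{Normalization}

Let $b^{k+1}\in B(y^{k+1})$ be the element produced by the dual resolvent, and define
\[
g^k\eqdef\sqrt{\eta_x}\left(A(\hat x^k)-A(x^\star)\right),\qquad h^{k+1}\eqdef\sqrt{\eta_y}\left(b^{k+1}-Kx^\star\right).
\]
Until the end of Section~\ref{sec:formal}, replace each primal point $x$ by $(x-x^\star)/\sqrt{\eta_x}$, each dual point $y$ by $(y-y^\star)/\sqrt{\eta_y}$, and $K$ by $\sqrt{\eta_x\eta_y}K$. Put
\[
a\eqdef\eta_x\mu_x\le1,\qquad\ell\eqdef\eta_xL_x=\kx a,\qquad\beta\eqdef\beta_y/\eta_x\le\min\{1/\ell,8\},
\]
\[
d^k\eqdef y^k-y^{k-1},\qquad q^k\eqdef y^k-v^k,\qquad u^k\eqdef\hat x^k-x^k,\qquad e^k\eqdef\hat x^k-x^{k+1}.
\]
The iteration becomes
\begin{align}
x^{k+1}&=x^k-g^k-K^\top(y^k+d^k),\label{eq:x}\\
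y^{k+1}&=y^k-h^{k+1}+K\hat x^k-\beta K(K^\top y^k+g^k)-\nu q^k,\label{eq:y}\\
v^{k+1}&=v^k+\nu q^k,\label{eq:v}
\end{align}
with $\|e^k\|\le\frac12\|u^k\|$. The assumptions give
\begin{equation}\label{eq:facts}
\frac{\|y\|}{4\kxy}\le\|K^\top y\|\le\frac{\|y\|}4,\qquad\la g^k,\hat x^k\ra\ge\max\left\{a\|\hat x^k\|^2,\frac{\|g^k\|^2}\ell\right\}.
\end{equation}
They also give $H^k\eqdef\la h^k,y^k\ra\ge0$ for $k\ge1$ and, if $\gamma<\infty$,
\begin{equation}\label{eq:cross}
\la h^j,y^k\ra\le\gamma(H^j+H^k)\qquad\forall j,k\ge1.
\end{equation}
The lemmas below allow arbitrary $d^0$, and arbitrary $v^0$ when $\nu>0$. They can therefore be applied starting from any iteration.

\subsection{Three lemmas}

The first lemma follows the energy estimate of \citet{SKR}, but retains all dissipation terms. Define
\[
\Delta^k\eqdef\|x^k\|^2+\|y^k\|^2+\|v^k\|^2+\tfrac14\|d^k\|^2-2\la Kx^k,d^k\ra .
\]
Since $2|\la Kx,d\ra|\le\frac12\|x\|^2+\frac18\|d\|^2$, we have
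\begin{equation}\label{eq:equiv}
\tfrac12\|x^k\|^2+\|y^k\|^2+\|v^k\|^2+\tfrac18\|d^k\|^2\le\Delta^k\le2\left(\|x^k\|^2+\|y^k\|^2+\|v^k\|^2+\|d^k\|^2\right).
\end{equation}

\begin{lemma}\label{lem:energy}
For all $k\ge0$,
\[
\Delta^{k+1}+\la g^k,\hat x^k\ra+2H^{k+1}+\tfrac14\|u^k\|^2+\tfrac18\|d^{k+1}\|^2+\nu\|q^k\|^2\le\Delta^k .
\]
\end{lemma}

\begin{proof}
Expanding squares and using \eqref{eq:x}--\eqref{eq:v}, we get
\begin{align*}
\|x^{k+1}\|^2&=\|x^k\|^2-2\la g^k,\hat x^k\ra-2\la K\hat x^k,y^k+d^k\ra+\|e^k\|^2-\|u^k\|^2,\\
\|y^{k+1}\|^2&=\|y^k\|^2-\|d^{k+1}\|^2-2H^{k+1}+2\la K\hat x^k,y^{k+1}\ra\\
&\qquad-2\beta\la K^\top y^k+g^k,K^\top y^{k+1}\ra-2\nu\la q^k,y^{k+1}\ra,\\
\|v^{k+1}\|^2&=\|v^k\|^2+2\nu\la q^k,v^k\ra+\nu^2\|q^k\|^2 .
\end{align*}
We add these identities and bound three groups of terms. The term containing $\beta$ equals
\[
\beta\left(\|K^\top d^{k+1}\|^2+\|g^k\|^2-\|K^\top y^k\|^2-\|g^k+K^\top y^{k+1}\|^2\right)\le\tfrac12\|d^{k+1}\|^2+\la g^k,\hat x^k\ra .
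\]
The terms containing $\nu$ sum to
\[
(\nu^2-2\nu)\|q^k\|^2-2\nu\la q^k,d^{k+1}\ra\le(17\nu^2-2\nu)\|q^k\|^2+\tfrac1{16}\|d^{k+1}\|^2,
\]
and $17\nu^2-2\nu\le-\nu$. The coupling terms sum to $2\la K\hat x^k,d^{k+1}-d^k\ra$. Since $\hat x^k=x^{k+1}+e^k=x^k+u^k$, Young's inequality bounds this by
\[
2\la Kx^{k+1},d^{k+1}\ra-2\la Kx^k,d^k\ra+\|e^k\|^2+\tfrac1{16}\|d^{k+1}\|^2+\tfrac14\|u^k\|^2+\tfrac14\|d^k\|^2 .
\]
The total coefficient of $\|d^{k+1}\|^2$ is $-\frac38$, and $2\|e^k\|^2-\frac34\|u^k\|^2\le-\frac14\|u^k\|^2$. Rearranging gives the claim.
\end{proof}

For a sequence $z=(z^k)_{k\ge0}$, let $\seq z^2\eqdef\sum_{k\ge0}\|z^k\|^2$. Put $R\eqdef\sqrt{\Delta^0}$. Summing Lemma~\ref{lem:energy} and using \eqref{eq:facts}, \eqref{eq:equiv} and $a\le1$, we obtain
\begin{equation}\label{eq:sums}
\begin{gathered}
\seq{\hat x}\le\frac R{\sqrt a},\qquad\seq u\le2R,\qquad\seq x\le\frac{3R}{\sqrt a},\qquad\seq g\le\sqrt\ell R,\qquad\seq d\le4R,\\
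\nu\seq q^2\le R^2,\qquad2\sum_{k\ge1}H^k\le R^2,\qquad\|x^k\|\le\sqrt2R,\qquad\|y^k\|\le R .
\end{gathered}
\end{equation}
It remains to bound $\seq y$. The primal update controls averages of $y$ over windows, so we need only control how far $y$ moves within a window. Define
\[
X_i^2\eqdef\sum_{k\ge0}\|y^{k+i}-y^k\|^2 .
\]

\begin{lemma}\label{lem:window}
For every integer $n\ge1$,
\[
\seq y^2\lesssim\left(1+\kx\kxy^2a+\frac{\kxy^2}{an^2}\right)R^2+\max_{0\le i<n}X_i^2 .
\]
In particular, taking $n=1$ shows that $\seq y<\infty$.
\end{lemma}

\begin{proof}
Let $\tilde y^k\eqdef\frac1n\sum_{i=0}^{n-1}(y^{k+i}+d^{k+i})$. Summing \eqref{eq:x} over the window gives
\[
K^\top\tilde y^k=\frac{x^k-x^{k+n}}n-\frac1n\sum_{i=0}^{n-1}g^{k+i}.
\]
By \eqref{eq:facts}, $\seq{\tilde y}\le4\kxy(\frac2n\seq x+\seq g)$. Moreover,
\[
y^k=\tilde y^k-\frac1n\sum_{i=0}^{n-1}d^{k+i}-\frac1n\sum_{i=0}^{n-1}(y^{k+i}-y^k).
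\]
Hence $\seq y\le\seq{\tilde y}+\seq d+\max_{i<n}X_i$, and \eqref{eq:sums} finishes the proof.
\end{proof}

The third lemma bounds $X_i$ in three ways. The idea of summing inequalities between different times, used in part (iii), comes from \citet{ZF}.

\begin{lemma}\label{lem:drift}
For every integer $i\ge1$:
\begin{itemize}
\item[(i)] $X_i^2\le16i^2R^2$;
\item[(ii)] if $\nu>0$, then $X_i^2\le(2+i\nu)^2R^2/\nu$;
\item[(iii)] if $\nu=0$ and $\gamma<\infty$, then $X_i^2\lesssim\left(i(\gamma+\sqrt{\kx})+1/a\right)R^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $X_i\le i\seq d$. For (ii), equation \eqref{eq:v} gives
\[
y^{k+i}-y^k=q^{k+i}-q^k+\nu\sum_{j=k}^{k+i-1}q^j,
\]
so $X_i\le(2+i\nu)\seq q$.

For (iii), write \eqref{eq:y} as $y^{j+1}-y^j=Kf^j-h^{j+1}$, where by \eqref{eq:x}
\[
f^j\eqdef\hat x^j-\beta(K^\top y^j+g^j)=\hat x^j+\beta(x^{j+1}-x^j+K^\top d^j).
\]
Since $\|x^{j+1}-x^j\|\le\frac32\|u^j\|$ and $\beta\le8$, the bounds \eqref{eq:sums} give $\seq f\le33R/\sqrt a$. All sequences involved are square summable, so the sums below converge absolutely.

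We sum the identity
\[
\|y^{k+i}-y^k\|^2=\|y^{k+i}\|^2-\|y^k\|^2-2\la y^{k+i}-y^k,y^k\ra
\]
over $k\ge1$. The first two terms on the right have a nonpositive sum, and the term $k=0$ of $X_i^2$ is at most $4R^2$. Therefore
\begin{equation}\label{eq:Xi}
X_i^2\le4R^2+2\sum_{k\ge1}\sum_{j=k}^{k+i-1}\la h^{j+1},y^k\ra-2\sum_{k\ge1}\sum_{j=k}^{k+i-1}\la f^j,K^\top y^k\ra .
\end{equation}
By \eqref{eq:cross}, the middle term is at most $4\gamma i\sum_{k\ge1}H^k\le2\gamma iR^2$.

In the last term we exchange the order of summation. With $j'\eqdef\max\{1,j-i+1\}$, it equals $2\sum_{j\ge1}\la f^j,r^j\ra$, where by \eqref{eq:x}
\[
r^j\eqdef-\sum_{k=j'}^jK^\top y^k=\sum_{k=j'}^jg^k+(x^{j+1}-x^{j'})+K^\top(y^j-y^{j'-1}).
\]
As sequences indexed by $j\ge1$, these three terms have $\ell^2$ norms at most
\[
i\seq g,\qquad2\seq x+\sqrt{2i}\,R,\qquad X_i+2\sqrt i\,R .
\]
Here the terms with $\sqrt i$ account for the indices $j<i$. By the Cauchy-Schwarz inequality, \eqref{eq:Xi} yields
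\[
X_i^2\lesssim\gamma iR^2+\frac R{\sqrt a}\left(i\sqrt\ell R+\frac R{\sqrt a}+\sqrt iR+X_i\right).
\]
Now use $\ell/a=\kx$ and $\sqrt{i/a}\le i+1/a$. Since $X_i$ is finite by (i), Young's inequality absorbs the last term.
\end{proof}

\subsection{Main result}\label{sec:formal}

\begin{theorem}[Convergence for all stepsizes; formal]\label{thm:formal}
Let Assumptions~\ref{as:A}--\ref{as:B} and \eqref{eq:param} hold, and let $a=\eta_x\mu_x$. For Algorithm~\ref{alg:1} define
\[
\Theta\eqdef\frac1a+\kx\kxy^2a+\min\left\{\left(\frac{\kxy^2}a\right)^{1/2},\left(\frac{\gamma^2\kxy^2}a\right)^{1/3}\right\}.
\]
For Algorithm~\ref{alg:2} with $\nu=a\le\frac1{17}$, define $\Theta\eqdef\frac1a+\kx\kxy^2a$. In both cases, for an absolute constant $C_0$,
\[
\Delta^k\le2^{-\lfloor k/\lceil C_0\Theta\rceil\rfloor}\Delta^0\qquad\forall k\ge0 .
\]
\end{theorem}

\begin{proof}
Let $Q\eqdef\kxy^2/a\ge1$.

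\paragraph{Showing that $\seq y^2\lesssim\Theta R^2$ for Algorithm~\ref{alg:1}.}
Apply Lemma~\ref{lem:window} with $n=\lceil Q^{1/4}\rceil$, and use Lemma~\ref{lem:drift}(i). This gives
\begin{equation}\label{eq:first}
\seq y^2\lesssim\left(\kx\kxy^2a+Q^{1/2}\right)R^2 .
\end{equation}
Next let $\gamma<\infty$ and $\Gamma\eqdef\gamma+\sqrt{\kx}$. If $\Gamma\le Q$, the choice $n=\lceil(Q/\Gamma)^{1/3}\rceil$ and Lemma~\ref{lem:drift}(iii) give
\[
\seq y^2\lesssim\left(1/a+\kx\kxy^2a+(\Gamma^2Q)^{1/3}\right)R^2 .
\]
If $\Gamma>Q$, the same bound follows from \eqref{eq:first}. Finally, $(\Gamma^2Q)^{1/3}\le(\gamma^2Q)^{1/3}+(\kx Q)^{1/3}$, and
\[
(\kx Q)^{1/3}=(\kx\kxy^2a)^{1/3}(1/a)^{2/3}\le\kx\kxy^2a+1/a .
\]

\paragraph{Showing that $\seq y^2+\seq v^2\lesssim\Theta R^2$ for Algorithm~\ref{alg:2}.}
Take $n=\lceil1/a\rceil$ in Lemma~\ref{lem:window}. Then $Q/n^2\le\kxy^2a$, and Lemma~\ref{lem:drift}(ii) gives $X_i^2\le9R^2/a$ for $i<n$. This bounds $\seq y$. Also $\seq v\le\seq y+\seq q\le\seq y+R/\sqrt a$.

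\paragraph{Showing linear convergence.}
Together with \eqref{eq:equiv} and \eqref{eq:sums}, these bounds give $\sum_{k\ge0}\Delta^k\le\frac12C_0\Theta\Delta^0$ for an absolute constant $C_0$. Since $\Delta^k$ is nonincreasing, $\Delta^k\le\frac12\Delta^0$ at $k=\lceil C_0\Theta\rceil$. The argument can be repeated starting from that iteration.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:anchor}}

\paragraph{Iterations.}
By \eqref{eq:equiv}, the error which defines an $\varepsilon$-solution is at most $2\Delta^k$. Also, $\Delta^0$ is at most twice the initial error. It therefore suffices to bound $\Theta$.

In Theorem~\ref{thm:upper} we have $a=N_\gamma/(\kx\kxy^2)\le1$. Thus $\kx\kxy^2a=N_\gamma$, and $1/a\le N_\gamma$ because $N_\gamma^2\ge\kx\kxy^2$. By \eqref{eq:N}, at least one of the inequalities
\[
N_\gamma^3\ge\kx\kxy^4,\qquad N_\gamma^4\ge\gamma^2\kx\kxy^4
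\]
holds. Since $Q=\kx\kxy^4/N_\gamma$, the first implies $Q^{1/2}\le N_\gamma$ and the second implies $(\gamma^2Q)^{1/3}\le N_\gamma$. Hence $\Theta\le3N_\gamma$. In Theorem~\ref{thm:anchor}, direct substitution gives $\Theta\le18\kx^{1/2}\kxy$.

\paragraph{Local steps.}
We return to the original variables. Let $\Psi(x)\eqdef x-x^k+\eta_x(A(x)+K^\top\bar y^k)$. This map is $1$-strongly monotone and $\frac1{1+\ell}$-cocoercive. Let $w^\star$ be its zero. Line 4 of Algorithm~\ref{alg:1} holds as soon as
\begin{equation}\label{eq:local}
\|\Psi(\hat x^k)\|\le\tfrac13\|x^k-w^\star\|,
\end{equation}
because then
\[
\|\hat x^k-x^k\|\ge\|x^k-w^\star\|-\|\hat x^k-w^\star\|\ge3\|\Psi(\hat x^k)\|-\|\Psi(\hat x^k)\|.
\]

For a nonexpansive map $S$ with fixed point $w^\star$, the Halpern iterates $w^{j+1}=\frac1{j+2}w^0+\frac{j+1}{j+2}S(w^j)$ satisfy $\|w^T-S(w^T)\|\le\frac2{T+1}\|w^0-w^\star\|$ \citep{Lieder}. Taking $S={\rm Id}-\frac2{1+\ell}\Psi$ and $w^0=x^k$ gives \eqref{eq:local} for $T\ge3(1+\ell)$.

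If $A=\nabla G$, then $\Psi$ is the gradient of a convex $(1+\ell)$-smooth function. Run $T/2$ steps of the fast gradient method from $x^k$, followed by $T/2$ steps of the method of \citet{KF}. The result satisfies $\|\Psi(w^T)\|\le16(1+\ell)\|x^k-w^\star\|/T^2$ \citep[Lemma~1(iii)]{SKR}. So any even $T$ with $T^2\ge48(1+\ell)$ suffices.\qed

\section{Analysis of Stationary Splittings (Theorem~\ref{thm:lower})}

After rescaling the dual variable, we may assume $L_{xy}=1$. Put $t\eqdef1/\kxy$ and $\delta\eqdef1-\rho$. If $\kx=\kxy=1$, both claims hold for any $c_0\le1$, so we exclude this case. Whenever the iteration is affine, the definition of the rate implies that its matrix has spectral radius at most $\rho$.

\subsection{Scalar test problems}

Consider the one-dimensional problems with $A(x)=\alpha x$ and $K=s$, where $\alpha\in[\mu_x,L_x]$ and $s\in[t,1]$. Suppose that $J_{\sigma B}$ is multiplication by $r$. Since this resolvent is called once, the iteration matrix has the form
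\[
M(r)=M(0)+r\,\mathbf u\mathbf v^\top,
\]
where $M(0),\mathbf u,\mathbf v$ are real and depend continuously on $(\alpha,s)$. The value $r=1$ corresponds to $B=0$, and $r=0$ corresponds to the normal cone of $\{0\}$. Both operators are subdifferentials. Define
\[
P_0(z)\eqdef\det(zI-M(1)),\qquad P_\infty(z)\eqdef\det(zI-M(0)).
\]
These polynomials are monic of the same degree, and their roots lie in $|z|\le\rho$. Because the perturbation has rank one,
\begin{equation}\label{eq:pencil}
\det(zI-M(r))=rP_0(z)+(1-r)P_\infty(z).
\end{equation}

Call $b\in\mathbb C$ \emph{admissible} if $\re b>0$ and $|b|\le2\gamma\re b$. For such $b$, the problem on $\mathbb C\cong\R^2$ with $A(x)=\alpha x$, $K=s$ and $B(y)=by$ belongs to $\cP_\gamma$. Its iteration matrix is $M(r)$ with $r=1/(1+\sigma b)$. Hence
\begin{equation}\label{eq:stable}
P_0(z)+\sigma bP_\infty(z)\ne0\qquad\text{for all admissible $b$ and all $|z|>\rho$.}
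\end{equation}

Correctness of the output fixes the ratio of the two polynomials at $z=1$.

\begin{lemma}\label{lem:dc}
For all $\alpha\in[\mu_x,L_x]$ and $s\in[t,1]$, we have $\alpha P_0(1)=\sigma s^2P_\infty(1)$.
\end{lemma}

\begin{proof}
Take $A(x)=\alpha x-1$ and $B(y)=by$ with real $b>0$. In terms of $r=1/(1+\sigma b)\in(0,1)$,
\[
x^\star=\frac b{\alpha b+s^2}=\frac{1-r}{\alpha(1-r)+\sigma s^2r}.
\]
By Cramer's rule, the output at the fixed point is $\Pi(r)/\det(I-M(r))$ for some polynomial $\Pi$. This output equals $x^\star$, so
\[
(1-r)\left(rP_0(1)+(1-r)P_\infty(1)\right)=\Pi(r)\left(\alpha(1-r)+\sigma s^2r\right).
\]
This polynomial identity holds on $(0,1)$ and therefore everywhere. If $\alpha\ne\sigma s^2$, substituting $r=\alpha/(\alpha-\sigma s^2)\ne1$ proves the claim. The remaining pairs $(\alpha,s)$ follow by continuity.
\end{proof}

\subsection{Proof of part (i)}

We use the gain-margin argument of robust control, which \citet{UPS} applied to gradient methods. Let $Z_1$ and $Z_2$ be the ratios $P_0/P_\infty$ for $(\alpha,s)=(L_x,t)$ and $(\alpha,s)=(\mu_x,1)$, respectively. They are holomorphic and nonzero for $|z|>\rho$, and they equal $1$ at infinity.

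Consider $A={\rm diag}(L_x,\mu_x)$ and $K={\rm diag}(t,1)$. Let $B$ be the normal cone of the line spanned by a unit vector $n=(n_1,n_2)$, so that $J_{\sigma B}=nn^\top$. With subscripts referring to the two scalar problems, the iteration matrix is
\[
\begin{pmatrix}M_1(0)&0\\0&M_2(0)\end{pmatrix}+\begin{pmatrix}n_1\mathbf u_1\\n_2\mathbf u_2\end{pmatrix}\begin{pmatrix}n_1\mathbf v_1\\n_2\mathbf v_2\end{pmatrix}^{\!\top}.
\]
By the matrix determinant lemma, $Z_j=1-\mathbf v_j^\top(zI-M_j(0))^{-1}\mathbf u_j$, and the characteristic polynomial of this matrix is
\[
P_{\infty,1}P_{\infty,2}\left(n_1^2Z_1+n_2^2Z_2\right).
\]
For every $n$, it has no root with $|z|>\rho$. Thus $Z_1/Z_2$ omits $(-\infty,0]$ in that region.

It follows that $\varphi(\xi)\eqdef\sqrt{(Z_1/Z_2)(\rho/\xi)}$ is holomorphic in the unit disk, with positive real part and $\varphi(0)=1$. By Lemma~\ref{lem:dc}, $\varphi(\rho)=t/\sqrt{\kx}$. Harnack's inequality gives $\varphi(\rho)\ge\frac{1-\rho}{1+\rho}$. Therefore
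\begin{equation}\label{eq:parti}
\delta\le2t/\sqrt{\kx},
\end{equation}
which is part (i).\qed

\subsection{Proof of part (ii)}

Let $\Lambda\eqdef10m^2$ and $\tau\eqdef\Lambda t^2$. It suffices to show that, for a large absolute constant $C$, the inequality
\begin{equation}\label{eq:contra}
\delta\ge C\max\left\{\left(\frac{\tau^2}{\kx}\right)^{1/3},\left(\frac{\tau^2}{\kx\gamma^2}\right)^{1/4}\right\}
\end{equation}
is impossible. Suppose that it holds.

By \eqref{eq:parti}, $\delta\le\sqrt{\tau/\kx}$. Comparing this with the two terms of \eqref{eq:contra} gives $\kx\tau\le1$ and $\gamma\ge\sqrt{\kx}$. Using \eqref{eq:contra} once more, we obtain
\begin{equation}\label{eq:small}
\delta\ge C\tau,\qquad\gamma^2\delta^2\ge C^2\tau .
\end{equation}
In particular $\tau\le1/C$, so we may assume $mt\le\frac14$.

\paragraph{The structure of the characteristic polynomials.}
Now $M(r)$ is a $2\times2$ matrix. Induction over the list of operations shows that its entries are polynomials in $s$ of degree at most $m$. The diagonal entries are even and the others are odd. With $w=z-1$ and $\lambda=s^2$, we can therefore write
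\[
P_j=w^2+S_j(\lambda)w+D_j(\lambda),\qquad j\in\{0,\infty\}.
\]
Here $S_j$ and $D_j$ are real polynomials of degree at most $m$, whose coefficients depend on $\alpha$. For $\lambda\in[t^2,1]$ the roots satisfy $|1+w|\le1-\delta$, so
\begin{equation}\label{eq:box}
0\le S_j(\lambda)\le4,\qquad\delta^2\le D_j(\lambda)\le4 .
\end{equation}
Lemma~\ref{lem:dc} gives the polynomial identity
\begin{equation}\label{eq:dc}
\alpha D_0(\lambda)=\sigma\lambda D_\infty(\lambda).
\end{equation}

At $s=0$ the primal and dual computations decouple, so
\[
I-M(r)={\rm diag}\left(c,\ r\vartheta_0+(1-r)\vartheta\right).
\]
The number $c$ depends on $\alpha$ only, while $\vartheta_0$ and $\vartheta$ do not depend on $\alpha$. On the problem with $d_x=2$, $d_y=1$, $A=\alpha I$, $K=(1\ \ 0)$ and $B=0$, the number $1-c$ is an eigenvalue of the iteration matrix. Hence $c\ge\delta$. By \eqref{eq:dc}, $c\vartheta_0=D_0(0)=0$, so $\vartheta_0=0$. Consequently,
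\[
S_0(0)=c,\qquad S_\infty(0)=c+\vartheta,\qquad D_\infty(0)=c\vartheta,\qquad D_0'(0)=\frac{\sigma c\vartheta}\alpha .
\]

Let $\pi$ be any of the four polynomials $S_j,D_j$. By \eqref{eq:box}, $|\pi-2|\le2$ on $[t^2,1]$. The Chebyshev bound on the growth of a polynomial outside an interval gives
\[
|\pi-2|\le2\cosh\left(m\log\frac{1+t}{1-t}\right)\le2\cosh\frac34\le3\qquad\text{on }[0,1].
\]
Markov's inequality states that $\max_{[0,1]}|\pi'|\le2m^2\max_{[0,1]}|\pi|$ for polynomials of degree at most $m$. Thus $|\pi|\le5$, $|\pi'|\le\Lambda$ and $|\pi''|\le\Lambda^2$ on $[0,1]$. We conclude that $c+\vartheta\le5$ and that, for $\lambda\in[0,1]$,
\begin{equation}\label{eq:taylor}
|S_0(\lambda)-c|\le\Lambda\lambda,\qquad|S_\infty(\lambda)-c-\vartheta|\le\Lambda\lambda,\qquad\left|D_0(\lambda)-\frac{\sigma c\vartheta}\alpha\lambda\right|\le\Lambda^2\lambda^2 .
\end{equation}

\paragraph{Showing that $c$ cannot be large.}
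Take $\lambda=t^2$. By \eqref{eq:small} and \eqref{eq:box}, $D_0\ge\delta^2\ge2\tau^2$ and $c\ge2\tau$. So \eqref{eq:taylor} gives, for every $\alpha$,
\begin{equation}\label{eq:D0}
0<D_0(t^2)\le\frac{2\sigma c\vartheta t^2}\alpha,\qquad S_0(t^2)\ge\frac c2 .
\end{equation}
In particular $\vartheta>0$. As a polynomial in $w$, $P_0$ has a root of modulus at least $S_0/2$. Its other root therefore has modulus at most $2D_0/S_0$. Every root has modulus at least $\delta$, so the choice $\alpha=L_x$ yields
\[
\delta\le8\sigma\vartheta t^2/L_x .
\]
From now on $\alpha=\mu_x$, and $c,S_j,D_j$ refer to this value. With $p\eqdef\sigma c\vartheta t^2/\mu_x$, the last inequality reads
\begin{equation}\label{eq:c}
c\,\delta\le8p/\kx .
\end{equation}

\paragraph{Showing that $p$ cannot be large.}
Let $E\eqdef c+\vartheta$ and $\lambda\eqdef E/\Lambda$. Then $\lambda\in[t^2,1]$, because $\tau\le E\le5$. We claim that
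\begin{equation}\label{eq:claim}
\sigma c\vartheta\lambda/\mu_x\le530E^2 .
\end{equation}
If $\sigma\lambda<2\mu_x$, the left side is at most $2c\vartheta\le E^2$. Otherwise, \eqref{eq:dc} gives $D_\infty\le D_0/2$ at this $\lambda$.

In that case choose the admissible value $\sigma b=1+\mathrm i$, for which $r=(2-\mathrm i)/5$. By \eqref{eq:pencil}, the characteristic polynomial is $w^2+Sw+D$, where
\[
S=rS_0+(1-r)S_\infty,\qquad D=rD_0+(1-r)D_\infty .
\]
By \eqref{eq:box} and \eqref{eq:taylor}, $0\le S_j\le2E$. Hence
\[
\re S\le2E,\qquad|S|\le3E,\qquad|D|\le D_0,\qquad|\im D|=\frac{D_0-D_\infty}5\ge\frac{D_0}{10}.
\]
The roots $w_1,w_2$ have negative real parts and modulus at most $|S|+\sqrt{|D|}$. Therefore
\[
\frac{D_0}{10}\le|\re w_1\im w_2+\re w_2\im w_1|\le(\re S)\max_j|w_j|\le2E\left(3E+\sqrt{D_0}\right).
\]
This implies $\sqrt{D_0}\le23E$, and the last bound in \eqref{eq:taylor} proves \eqref{eq:claim}.

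Multiplying \eqref{eq:claim} by $t^2/\lambda=\tau/E$ gives $p\le530\tau(c+\vartheta)$. If $\vartheta\le c$, then \eqref{eq:c} gives $\delta\le8480\tau$, which contradicts \eqref{eq:small} for large $C$. Thus
\begin{equation}\label{eq:p}
\delta\le c<\vartheta\le5,\qquad p\le1060\,\tau\vartheta .
\end{equation}

\paragraph{Choosing a slowly decaying rotation.}
Return to $\lambda=t^2$, and set
\[
\omega\eqdef C^{-1/4}\min\left\{\sqrt{\delta\vartheta},\ \gamma\delta\right\},\qquad w\eqdef-\frac\delta2+\mathrm i\omega,\qquad z\eqdef1+w .
\]
Then $|z|>\rho$. We will find an admissible $b$ for which $z$ violates \eqref{eq:stable}.

Below, $o(X)$ denotes a quantity of modulus at most $\epsilon(C)X$, where $\epsilon(C)$ depends only on $C$ and tends to zero as $C\to\infty$. The definition of $\omega$, together with \eqref{eq:small} and $\delta<\vartheta$, gives
\begin{equation}\label{eq:o1}
\omega^2=o(\delta\vartheta),\qquad\omega=o(\vartheta),\qquad\omega=o(\gamma\delta),\qquad\tau=o(\delta).
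\end{equation}
For $C\ge5\ge\vartheta$, inequality \eqref{eq:small} gives $\omega^2\ge C^{1/2}\tau\vartheta$, and \eqref{eq:contra} gives $\delta^2\omega^2\ge C^{5/2}\tau^2\vartheta/\kx$. Also $pc\le8p^2/(\kx\delta)$ by \eqref{eq:c}. Combining these with \eqref{eq:p}, we get
\begin{equation}\label{eq:o2}
p=o(\omega^2),\qquad pc=o(\delta\omega^2).
\end{equation}
Finally, $c\ge\delta$ implies $|w+c|\ge|w|\ge\max\{\omega,\delta/2\}$. For large $C$ we also have $|w|\le\vartheta$.

\paragraph{Showing that this rotation is admissible.}
Define
\[
U\eqdef\frac{P_0(z)}{w+c}=w+\frac{(S_0-c)w}{w+c}+\frac{D_0}{w+c}.
\]
The middle term has modulus at most $\tau$. By \eqref{eq:D0}, $0<D_0\le2p$. So the last term has modulus at most $2p/\omega$, and its real part lies in $[0,2pc/\omega^2]$. By \eqref{eq:o1} and \eqref{eq:o2}, for large $C$,
\begin{equation}\label{eq:U}
\re U=-\frac\delta2+o(\delta),\qquad|U|\le\frac\delta2+2\omega+o(\delta),\qquad|U|\le2|w| .
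\end{equation}

Similarly, define
\[
V\eqdef\frac{P_\infty(z)}{\vartheta(w+c)}=1+\frac w\vartheta+\frac{(S_\infty-c-\vartheta)w+D_\infty-c\vartheta}{\vartheta(w+c)}.
\]
By \eqref{eq:dc}, $D_\infty/(c\vartheta)=D_0/p$. So \eqref{eq:taylor} and \eqref{eq:c} give
\[
\frac{|D_\infty-c\vartheta|}\vartheta\le\frac{c\tau^2}p\le\frac{8\tau^2}\delta=o(\delta).
\]
The last fraction in $V$ thus has modulus at most $\tau/\vartheta+o(\delta)/|w|=o(\delta/|w|)$. Moreover, by \eqref{eq:o1},
\[
|w|\cdot|\im(w/\vartheta)|\le\frac{\omega^2}\vartheta+\frac{\delta\omega}{2\vartheta}=o(\delta).
\]
Hence $\im V=o(\delta/|w|)$. Since $\delta<\vartheta$ and $\delta/|w|\le2$, we also have $\re V\ge\frac12-o(1)$. It follows that $V\ne0$ and $\arg V=o(\delta/|w|)$.

Now let $b\eqdef-U/(\sigma\vartheta V)$. This is a positive multiple of $b'\eqdef-Ue^{-\mathrm i\arg V}$. By \eqref{eq:U},
\[
|b'+U|\le|U|\,|\arg V|=o(\delta),
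\]
so $\re b'=\frac\delta2+o(\delta)>0$ for large $C$. If $\gamma$ is finite, then \eqref{eq:o1} and \eqref{eq:U} also give $|b'|\le\frac\delta2+o(\gamma\delta)$. Since $\gamma\ge1$, this is at most $2\gamma\re b'$ for large $C$.

Thus $b$ is admissible once $C$ exceeds an absolute constant. But
\[
P_0(z)+\sigma bP_\infty(z)=(w+c)(U+\sigma b\vartheta V)=0
\]
with $|z|>\rho$, which contradicts \eqref{eq:stable}. Hence \eqref{eq:contra} fails, and substituting $\tau=10m^2/\kxy^2$ proves part (ii).\qed

\end{document}
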